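\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Utr}{U^{\rm tr}}
\newcommand{\Ute}{U^{\rm te}}

\title{An overshoot-free proof of the detection delay bound\\ for neural network-based CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online change-point detector is judged by how soon it reacts to a change. For the neural network CUSUM (NN-CUSUM) procedure, Gong, Lee, Cheng and Xie bound the expected detection delay (EDD) at threshold $b$ by $b/\Delta+O(1)$, where $\Delta$ is a squared kernel discrepancy less a training error and a drift. Their proof uses two concentration lemmas, a finiteness lemma, Wald's identity and a quoted estimate of the overshoot. In this paper, we replace all of these by one telescoping sum. Each increment is capped at the distance to a level slightly above the threshold, and is given a weight that makes up for the cap. The argument is self-contained, applies to every window length, and gives an explicit remainder. For small learning rate and drift, the remainder is an absolute constant as soon as the window length is of order $1/\Delta$.
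\end{abstract}

\section{Introduction}

Sequential change-point detection asks for an alarm soon after the distribution of a data stream has shifted. The standard tool is the CUSUM recursion of Page \cite{page}, which accumulates log-likelihood ratios; see \cite{siegmund}. When the post-change distribution is unknown, the increments must be learned. Gong, Lee, Cheng and Xie \cite{gong} obtain them from a neural network trained on a sliding window. Their main theorem \cite[Theorem 4.5]{gong} states that, for i.i.d.\ increments and a window of length $w=O(1/{\rm MMD}^4(f_1,f_0))$, the alarm time satisfies
\begin{equation}\label{eq:target}
\E_1[\tau]\le \frac{b}{{\rm MMD}^2(f_1,f_0)-2C_K\gamma-D}+O(1).
\end{equation}
The notation is recalled in Sections \ref{sec:prelim} and \ref{sec:nn}. In their proof, two concentration lemmas show that an increment has a chance of being positive, a blocking argument then gives $\E_1[\tau]<\infty$, and this permits Wald's identity. What remains is the expected overshoot of the threshold. They describe it as usually comparable to the mean increment, and refer to the literature for its analysis.

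The same route, through Wald's identity and the overshoot, is the usual one for related detectors. Flynn and Yoo \cite{flynn} follow it for kernel CUSUM by quoting a consequence of Lorden's inequality \cite{lorden}; recent instances are \cite{adibi,lo}. The work then lies in that inequality. Lorden's proof integrates the overshoot over all thresholds, and combines Wald's identity with the subadditivity of mean passage times. Carlsson and Nerman \cite{carlsson} and Chang \cite{chang} gave other proofs for renewal processes, from which increments of both signs are reached through ladder heights. If the increments are at most $L$, there is a classical shortcut: bound the overshoot by $L$. This excludes unbounded increments, and its remainder diverges as the change becomes small, however long the window.

In this paper, we prove \eqref{eq:target} with a remainder of Lorden's form, without estimating an overshoot. The proof (Lemma \ref{lem:cusum}) consists of an algebraic identity, a pathwise inequality and a sum. It works at one fixed threshold, directly on the CUSUM statistic, and finiteness of $\E_1[\tau]$ is part of its conclusion. The cost is a factor $3/2$ in the remainder, where Lorden's inequality has $1$; this does not affect \eqref{eq:target}.

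The argument borrows three known devices. Telescoping the integral of a monotone weight underlies the bound of Karp, Upfal and Wigderson \cite{kuw} and the variable drift theorem \cite[Theorem 3]{lengler}. Translating a potential to correct a boundary effect is illustrated in \cite[Example 2]{lengler}. Denisov and Wachtel \cite[Appendix A]{denisov} add a constant and an integrated tail to a linear function to obtain a supermartingale for zero-mean walks. Our contribution is the particular weight \eqref{eq:weight}, with which these devices yield the whole delay bound in one step. To our knowledge this proof has not appeared before. None of the cited results is used in it.

\section{Preliminaries}\label{sec:prelim}

Observations take values in $\calX\subset\R^d$ and have density $f_0$ before the change and $f_1$ after it. The detector also draws reference samples from $f_0$. All samples are independent. We write $\bbP_1$ and $\E_1$ for probability and expectation when the change occurs at the start, and put $x^+=\max\{x,0\}$.

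Given increments $Z_1,Z_2,\ldots$ and a threshold $b>0$, the CUSUM statistic and its stopping time are
\begin{equation}\label{eq:cusum}
S_0=0,\qquad S_t=(S_{t-1}+Z_t)^+,\qquad \tau=\inf\{t:S_t>b\}.
\end{equation}
The EDD is $\E_1[\tau]$, with time counted in updates of the recursion. The symbol $O(1)$ denotes a quantity bounded uniformly in $b$.

\section{Neural network CUSUM}\label{sec:nn}

We recall the procedure of \cite{gong} with the maximum mean discrepancy (MMD) loss, the case to which \eqref{eq:target} refers.

\subsection{Training}

The $t$-th window holds $w$ online samples and $w$ reference samples. A fraction $\alpha\in(0,1)$ of each forms the training sets $X_t^{\rm tr}$ and $\widetilde X_t^{\rm tr}$, and the rest forms the test sets $X_t^{\rm te}$ and $\widetilde X_t^{\rm te}$. For a scalar or vector function $u$, write
\[
A_t^{\rm tr}u=\frac1{\alpha w}\Big[\sum_{x\in X_t^{\rm tr}}u(x)-\sum_{x\in\widetilde X_t^{\rm tr}}u(x)\Big],
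\]
and define $A_t^{\rm te}u$ in the same way from the test sets, with $(1-\alpha)w$ in place of $\alpha w$. A network $\varphi(x,\theta)$ is trained from $\theta_0$ by one pass of stochastic gradient descent on the loss $-A_t^{\rm tr}\varphi(\cdot,\theta)$, with learning rate $\gamma>0$. The result $\hat\theta_t$ defines the test function
\[
g_t(x)=\gamma^{-1}\big(\varphi(x,\hat\theta_t)-\varphi(x,\theta_0)\big).
\]
We treat $\theta_0$ as given; Remark \ref{rem:init} covers a fresh random initialization in each window.

\subsection{Testing and detection}

NN-CUSUM is the recursion \eqref{eq:cusum} with
\[
Z_t=\eta_t-D,\qquad \eta_t=A_t^{\rm te}g_t,
\]
where the drift $D\ge0$ is a constant.

\section{Theoretical analysis}

Let $\psi(x)=\nabla_\theta\varphi(x,\theta_0)$, so that $K_0(x,x')=\langle\psi(x),\psi(x')\rangle$ is the neural tangent kernel (NTK). Its squared MMD \cite{gretton} and the denominator in \eqref{eq:target} are
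\[
M={\rm MMD}^2(f_1,f_0)=\Big\|\int\psi\,(f_1-f_0)\,dx\Big\|^2,
\qquad \Delta=M-2C_K\gamma-D.
\]
Throughout, $\psi$ is integrable under $f_0$ and $f_1$, and $\Delta>0$, as is implicit in \eqref{eq:target}. We use two conditions from \cite[Section 4.3]{gong}, both of which enter the proof given there:
\begin{itemize}
\item[(A1)] $|g_t(x)-\langle\psi(x),A_t^{\rm tr}\psi\rangle|\le C_K\gamma$ for all $x\in\calX$ and all $t$;
\item[(A2)] $K_0(x,x)\le B$ for all $x\in\calX$.
\end{itemize}
Condition (A1) is what defines the constant $C_K$ in \eqref{eq:target}. Appendix \ref{app:ntk} derives it from smoothness of the network, and Appendix \ref{app:moment} examines what happens without (A2). The results of this section are proved in Appendix \ref{app:proofs}.

\subsection{Why no overshoot is needed}

Suppose the increments are distributed as $Z$, with mean $\mu>0$. Measure the distance $y$ from the statistic to a level $b+c$ above the threshold, and credit a step only with $\min\{Z,y\}$. The total credit up to the alarm is then at most $b+c$, however large the last jump is.

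The cap lowers the mean of a step from $\mu$ to $\mu-h(y)$, where $h(y)=\E[(Z-y)^+]$. Before the alarm we have $y\ge c$, and we choose $c$ so that $h(y)\le\mu/2$ in this range. We give the step the weight
\begin{equation}\label{eq:weight}
\rho(y)=\mu+2h(y).
\end{equation}
Its weighted mean is $(\mu+2h)(\mu-h)\ge\mu^2$. The total weighted credit is at most $\int_0^{b+c}\rho$, and the correction $2h$ adds at most $\E[(Z^+)^2]$ to this integral, whatever $b$ is.

\subsection{Effect of training and test samples: two moments}

The network enters the delay bound only through the following estimates.

\begin{lemma}[Moments of the increment]\label{lem:moments}
Under {\rm(A1)}, $\eta_t$ is integrable and $\E_1[\eta_t]-D\ge\Delta$. If {\rm(A2)} also holds, then
\[
\E_1[\eta_t^2]^{1/2}\le \sigma_w:=M+2C_K\gamma+\frac{B}{\alpha(1-\alpha)w}.
\]
\end{lemma}

\subsection{EDD performance}

\subsubsection{i.i.d.\ increments}

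\begin{lemma}[Delay of a general CUSUM]\label{lem:cusum}
In \eqref{eq:cusum}, let $Z,Z_1,Z_2,\ldots$ be i.i.d.\ and integrable, with mean $\mu>0$. Put $h(y)=\E[(Z-y)^+]$. For every $c\ge0$ with $h(c)\le\mu/2$,
\begin{equation}\label{eq:general}
\mu^2\,\E[\tau]\le\int_0^{b+c}\big(\mu+2h(y)\big)\,dy.
\end{equation}
In particular,
\begin{equation}\label{eq:second}
\E[\tau]\le\frac b\mu+\frac{3\,\E[(Z^+)^2]}{2\mu^2}.
\end{equation}
\end{lemma}

\begin{theorem}[Explicit EDD bound, i.i.d.\ increments]\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let the $\eta_t$ be i.i.d.\ under $\bbP_1$. For every window length $w$ and every $b>0$,
\begin{equation}\label{eq:main}
\E_1[\tau]\le\frac{b}{{\rm MMD}^2(f_1,f_0)-2C_K\gamma-D}+\frac{3\sigma_w^2}{2\Delta^2}.
\end{equation}
In particular, \eqref{eq:target} holds. Without {\rm(A2)}, the bound \eqref{eq:main} holds with $\E_1[(\eta_1^+)^2]$ in place of $\sigma_w^2$.
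\end{theorem}

\begin{remark}[Role of the window length]
The window affects only the remainder. If
\[
2C_K\gamma+D\le M/2\qquad\text{and}\qquad w\ge \frac{B}{\alpha(1-\alpha)M},
\]
then $\Delta\ge M/2$ and $\sigma_w\le5M/2$, so $\E_1[\tau]\le b/\Delta+38$, however small the change is. Thus a window of order $B/M$ suffices for a uniform remainder. Since $M\le4B$, so does a window of order $B^2/M^2$, which is the scaling in $M$ used in \cite{gong}.
\end{remark}

\begin{remark}[Random initialization]\label{rem:init}
Suppose $\theta_0$ is redrawn in each window, independently of the data, with (A1) and (A2) holding for each draw. Then $M$ is to be read as the average of $M(\theta_0)$. Conditioning on $\theta_0$ in Lemma \ref{lem:moments} and using Minkowski's inequality gives the same theorem, with the term $M$ in $\sigma_w$ replaced by $\E[M(\theta_0)^2]^{1/2}\le4B$.
\end{remark}

\subsubsection{\texorpdfstring{$m$}{m}-dependent increments}

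For overlapping windows, \cite[Theorem 4.7]{gong} gives the companion bound $b/\Delta+w+O(1)$, assuming stationarity and $\E_1[\tau]<\infty$. Neither assumption is needed. We keep the index shift used there, which follows \cite{xie}, and apply it over a finite horizon together with the classical shortcut for bounded increments.

\begin{theorem}[Explicit EDD bound, $m$-dependent increments]\label{thm:dep}
Assume {\rm(A1)} and {\rm(A2)}, and put $L=4B+2C_K\gamma$. Let $m\ge1$, and suppose that under $\bbP_1$ each $\eta_t$ is independent of $(\eta_j)_{j\le t-m}$. Then
\[
\E_1[\tau]\le\frac b\Delta+\frac{mL}{\Delta}-(m-1).
\]
\end{theorem}

This remainder is independent of $b$, though not of $m$.

\section{Conclusion}

The delay bound for NN-CUSUM follows from two moments of the increment and one weighted telescoping sum. Lemma \ref{lem:cusum} uses nothing about neural networks. It can replace the combination of Wald's identity and an overshoot estimate in the upper bound for any CUSUM procedure with i.i.d.\ increments.

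\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
The vectors $\Utr=A_t^{\rm tr}\psi$ and $\Ute=A_t^{\rm te}\psi$ are independent, and both have mean $\int\psi\,(f_1-f_0)\,dx$. Hence $\E_1\langle\Utr,\Ute\rangle=M$. Averaging (A1) over the two test sets gives
\begin{equation}\label{eq:linear}
|\eta_t-\langle\Utr,\Ute\rangle|\le2C_K\gamma,
\end{equation}
and the first claim follows, as in \cite{gong}. Under (A2), $\|\psi\|^2\le B$. By Cauchy--Schwarz, independence and the additivity of variances,
\[
\E_1\langle\Utr,\Ute\rangle^2\le\E_1\|\Utr\|^2\;\E_1\|\Ute\|^2
\le\Big(M+\frac{2B}{\alpha w}\Big)\Big(M+\frac{2B}{(1-\alpha)w}\Big)
\le\Big(M+\frac{B}{\alpha(1-\alpha)w}\Big)^2,
\]
the last step being the AM--GM inequality. Now use \eqref{eq:linear} and the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cusum}]
The weight $\rho=\mu+2h$ is positive and nonincreasing. Since $\E[\min\{Z,y\}]=\mu-h(y)$,
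\begin{equation}\label{eq:mean}
\rho(y)\,\E[\min\{Z,y\}]=\mu^2+h(y)\big(\mu-2h(y)\big)\ge\mu^2\qquad\text{for }y\ge c.
\end{equation}
Let $Y_t=(b+c-S_t)^+$. On $\{\tau>t\}$ we have $Y_t=b+c-S_t\ge c$, and $S_{t+1}\ge S_t+Z_{t+1}$ gives $Y_{t+1}\le(Y_t-Z_{t+1})^+$. On this event, therefore,
\begin{equation}\label{eq:path}
\rho(Y_t)\min\{Z_{t+1},Y_t\}\le\rho(Y_t)(Y_t-Y_{t+1})\le\int_{Y_{t+1}}^{Y_t}\rho(y)\,dy.
\end{equation}
The integral is oriented, and the last inequality holds for either order of the endpoints because $\rho$ is nonincreasing. For every integer $T\ge1$ we obtain
\[
\mu^2\sum_{t=0}^{T-1}\bbP\{\tau>t\}
\le\E\Bigg[\sum_{t=0}^{\min\{\tau,T\}-1}\rho(Y_t)\min\{Z_{t+1},Y_t\}\Bigg]
\le\int_0^{b+c}\rho(y)\,dy.
\]
The first inequality is \eqref{eq:mean}, applied to the $t$-th term conditionally on $Z_1,\ldots,Z_t$. The second holds because the integrals in \eqref{eq:path} telescope, with $Y_0=b+c$ and $Y_t\ge0$. Letting $T\to\infty$ proves \eqref{eq:general}.

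For \eqref{eq:second}, we may assume that $v=\E[(Z^+)^2]$ is finite. As $(z-c)^+\le(z^+)^2/(4c)$ for $c>0$, the choice $c=v/(2\mu)$ has $h(c)\le\mu/2$. As $\int_0^\infty2h(y)\,dy=v$, the right side of \eqref{eq:general} is at most $\mu b+v/2+v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply \eqref{eq:second} to $Z_t=\eta_t-D$. We have $Z_t^+\le\eta_t^+$, and Lemma \ref{lem:moments} gives $\mu\ge\Delta$ and, under (A2), $\E_1[(\eta_t^+)^2]\le\sigma_w^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}]
We have $\E_1[Z_t]\ge\Delta$ by Lemma \ref{lem:moments}, and $Z_t\le L$ by \eqref{eq:linear} and (A2). Let $N=\min\{\tau,T\}$. The event $\{N\ge t\}$ is determined by $Z_1,\ldots,Z_{t-1}$, so it is independent of $Z_{t+m-1}$. Hence
\[
\Delta\,(m-1+\E_1[N])
\le\E_1\Bigg[\sum_{j=1}^{m-1}Z_j+\sum_{t=1}^TZ_{t+m-1}\mathbb I\{N\ge t\}\Bigg]
=\E_1\Bigg[\sum_{j=1}^{N+m-1}Z_j\Bigg].
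\]
In the last sum, the first $N-1$ terms add up to at most $S_{N-1}\le b$, and the other $m$ terms to at most $mL$. Let $T\to\infty$.
\end{proof}

\section{Additional results on the assumptions}

Nothing in this appendix is needed for the proofs above.

\subsection{Details on the NTK approximation}\label{app:ntk}

The following Taylor estimate is due to Cheng and Xie \cite{cheng}; we include it for completeness. Suppose that, for every $x\in\calX$, the gradient $\nabla_\theta\varphi(x,\cdot)$ has norm at most $\sqrt B$ and is $H$-Lipschitz on the closed ball of radius $2\gamma\sqrt B$ about $\theta_0$. Then (A2) holds, and (A1) holds with $C_K=4HB$.

To see this, put $n=\alpha w$ and list the training samples as $x_1,\ldots,x_{2n}$, with signs $\varepsilon_i=1$ for online samples and $\varepsilon_i=-1$ for reference samples. The iterates are
\[
\theta^{(0)}=\theta_0,\qquad
\theta^{(i)}=\theta^{(i-1)}+\frac\gamma n\,\varepsilon_i\nabla_\theta\varphi(x_i,\theta^{(i-1)}),\qquad
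\hat\theta_t=\theta^{(2n)}.
\]
By induction $\|\theta^{(i)}-\theta_0\|\le i\gamma\sqrt B/n$, so they stay in the ball. The Lipschitz bound gives
\begin{align*}
\|\hat\theta_t-\theta_0-\gamma A_t^{\rm tr}\psi\|
&\le\frac{\gamma H}n\sum_{i=0}^{2n-1}\frac{i\gamma\sqrt B}{n}\le2H\sqrt B\,\gamma^2,\\
|\gamma g_t(x)-\langle\psi(x),\hat\theta_t-\theta_0\rangle|
&\le\frac H2\|\hat\theta_t-\theta_0\|^2\le2HB\gamma^2.
\end{align*}
Combining these with $\|\psi(x)\|\le\sqrt B$ proves (A1). With mini-batches, each gradient is evaluated at an earlier iterate, and the same bounds apply.

\subsection{Increments with only a first moment}\label{app:moment}

The only moment condition displayed in \cite[Theorem 4.5]{gong} is $\E_1|\eta_t|<\infty$; boundedness enters through the lemmas invoked in its proof. Here we drop (A2) and assume only (A1) and i.i.d.\ integrable increments.

\medskip
\noindent{\it The bound \eqref{eq:target} still holds if $C_K>0$ and $f_0,f_1$ are not mutually singular.}
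In this case $\|f_1-f_0\|_1<2$. Integrating (A1) against $f_1-f_0$ and averaging over the training data gives
\[
\mu=\E_1[\eta_t]-D\ge M-C_K\gamma\|f_1-f_0\|_1-D>\Delta.
\]
By integrability, $h(y)\to0$ as $y\to\infty$. So an admissible $c$ exists, and \eqref{eq:general} yields $\E_1[\tau]\le b/\mu+o(b)$ as $b\to\infty$. Thus $\E_1[\tau]\le b/\Delta$ for all large $b$. Since $\E_1[\tau]$ is finite and nondecreasing in $b$, \eqref{eq:target} follows.

\medskip
\noindent{\it With no further condition at all, \eqref{eq:target} can fail.}
Take $\calX=\R$ and $\varphi(x,\theta)=\theta x$, so that (A1) holds with $C_K=0$. Use disjoint windows with $w=2$, $\alpha=1/2$ and $D=0$. Let $f_0$ be uniform on $[-1,0]$, and let $f_1$ have tail probability $y^{-3/2}$ for $y\ge1$. Then $\eta_t=(x-\tilde x)(x'-\tilde x')\ge x\ge1$, where $x,x'\sim f_1$ and $\tilde x,\tilde x'\sim f_0$ are independent, and $\E_1[\eta_t]=M=\Delta=49/4$.

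Because the increments are at least $1$, the time $\tau$ is bounded and $S_\tau=\sum_{t\le\tau}\eta_t$. Also $S_\tau-b\ge\sum_{t\le\tau}(\eta_t-b)^+$, since only the last term can be nonzero. The event $\{\tau\ge t\}$ is independent of $\eta_t$, so $M\,\E_1[\tau]=\E_1[S_\tau]\ge b$ and, for $b\ge1$,
\[
M\,\E_1[\tau]-b\ge\E_1[\tau]\;\E_1[(\eta_1-b)^+]\ge\frac bM\int_b^\infty y^{-3/2}\,dy=\frac{2\sqrt b}{M}.
\]
Hence $\E_1[\tau]-b/\Delta$ is unbounded. Some condition beyond integrability, such as (A2), must therefore be read into the theorem, whichever proof is used.

\end{document}
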